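# Optimal Approximation by Probabilistic Commitments on Fixed Networks of Irreversible Preconditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that coordinate through probabilistic commitments plan separately, and so may fall short of the best decentralized joint policy. We determine how much must be lost. Our agents are MDPs linked by a fixed directed graph. Each edge carries one irreversible precondition, to be achieved or maintained, and a precondition can only add options. Rewards are nonnegative, the agents' reward ranges sum to at most one, and loss is additive.

We prove that every graph has a sharp threshold $\theta$. Any loss above $\theta$ can be guaranteed in polynomial time by an agreement of $O(\log H)$ bits, where $H$ is the horizon. Any loss below $\theta$ is NP-hard to guarantee and needs $\Omega(H)$ bits in every language. On multitrees $\theta<1$, and commitments with a few milestones approach it. On all other graphs $\theta=1$. On polytrees we compute $\theta$ as a Poisson probability, which is $1/\mathrm e$ for one maintenance edge. Multitrees of achievement edges have $\theta=0$, and for them we also determine the order of the agreement length and of the communication exponent.

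## 1 Introduction

A probabilistic commitment is a promise from a *provider* to a *recipient* that a precondition will hold at a stated time with a stated probability. Once it is agreed, each agent can plan alone. Zhang, Durfee, and Singh (2021) showed how two cooperative agents can use queries to find a good commitment of this kind.

Their theorems compare commitments with other commitments. Whether the result is close to the best *joint policy* they examined only in experiments, and they left chains, cycles, and a theory of multi-round querying open. Their earlier study of commitments to *maintain* a precondition suggested that these need more detailed specifications (Zhang, Durfee, and Singh 2020). Behind all of this is one question: what do commitments lose, and could any other method lose less?

We answer it for every fixed dependency graph, assuming that each edge carries one irreversible precondition that can only add options. Loss is additive and is measured against the best decentralized joint policy, with nonnegative rewards whose ranges sum to at most one. The table gives the threshold loss. Graph classes are defined in Section 3.

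| Dependency graph | Threshold |
|---|---|
| Multitree, achievement edges only | $0$ |
| One maintenance edge | $1/\mathrm e$ |
| Polytree, where $b\ge1$ is the largest number of maintenance edges upstream of an agent | $\Pr[\mathrm{Poisson}((b!)^{1/b})<b]$ |
| Any multitree with a maintenance edge | strictly between $0$ and $1$ |
| A directed cycle, or two directed paths with the same endpoints | $1$ |

On every multitree, commitments with a number of milestones independent of the horizon come arbitrarily close to the threshold. No polynomial-time method beats it in the worst case unless P = NP, and no language of sublinear length beats it at all. For a single edge, extra milestones therefore drive the loss to zero in the achievement case, but cannot improve on the worst-case guarantee of one time/probability pair in the maintenance case.

## 2 Related Work

Finite-horizon decentralized control is NEXP-complete (Bernstein et al. 2002), and approximation is no easier (Rabinovich, Goldman, and Rosenschein 2003). Our model has event-driven interactions in the sense of Becker, Zilberstein, and Lesser (2004), whose exact complexity was studied by Allen and Zilberstein (2009).

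The decomposition into local constrained MDPs, and the description of an influence at several time points, come from Witwicki and Durfee (2007; 2010). Congeduti, Mey, and Oliehoek (2021) bound the loss of a best response to an approximate influence. Zhang, Durfee, and Singh (2020; 2023) separate achievement from maintenance by analyzing how a recipient models a given commitment. To our knowledge, none of this work gives an approximation scheme for the joint optimum in our model, or a lower bound covering all commitment languages.

We borrow several ideas from other areas:

- Our measure of agreement length is the coordination complexity of Cummings et al. (2016). Our use of set disjointness follows Nisan and Segal (2006).
- One-sided rounding of completion times was used to evaluate fixed plans by Cohen, Shimony, and Weiss (2015). Simulating a dominated distribution is a device from auction theory (Devanur, Huang, and Psomas 2016).
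- The calculation giving $1/\mathrm e$ is that of minimax-regret pricing (Bergemann and Schlag 2008).
- Turning an arbitrary gap instance into a hardness proof is in the spirit of Raghavendra (2008). Our reduction is different and needs no conjecture about unique games.

## 3 Decision-Theoretic Commitment Networks

A *dependency graph* $G$ is a finite directed multigraph without loops. Its vertices are agents and its edge set is $E$. Each edge $e$ carries a binary feature $u_e$ from a provider to a recipient. An *achievement* feature starts off and may flip on. A *maintenance* feature starts on and may flip off. Flips are permanent. Throughout, $G$ is fixed and hidden constants may depend on it.

An *instance* $I$ has a horizon $H$ and gives each agent $i$ a finite, time-indexed state space, an initial state, and a finite action set. Transitions $P_i(l'\mid l,u,a)$ and rewards $R_i(l,u,a)$ are explicit rational tables, where $u$ is the vector of incoming features. Outgoing features are functions of the local state $l$.

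At times $0,\dots,H-1$ each agent observes its own $(l,u)$ and acts. Transition noise is independent across agents. Policies may use the whole local history and private coins. We write $\mathrm{OPT}$ for the largest expected total reward of a joint policy.

Rewards are nonnegative. Agent $i$ collects at most $\Delta_i$ along any trajectory, whatever its inputs, and $\sum_i\Delta_i\le1$. All instances satisfy the following.

**Assumption 1.** If $u\le u'$ coordinatewise, then for every $l$ and $a$ there is an action $a'$ with $P_i(\cdot\mid l,u',a')=P_i(\cdot\mid l,u,a)$ and $R_i(l,u',a')\ge R_i(l,u,a)$.

Thus an agent can always act as if a precondition were absent. This holds whenever preconditions merely unlock actions.

**Flip times.** Let $\tau_e\in\{1,\dots,H\}$ be the time at which $u_e$ flips, with $\tau_e=H$ if it has not flipped by time $H-1$. Earlier times are *better* on achievement edges, and later times are better on maintenance edges. The *worst* time is $H$ or $1$, respectively. We describe the law of $\tau_e$ by
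$$Q_e(t)=\Pr[\tau_e\text{ is at least as good as }t].$$
A classical commitment $(T,p)$ promises $Q_e(T)\ge p$.

**Graph classes.** A *multitree* is an acyclic graph with at most one directed path between any two agents. Parallel edges count as different paths. A *polytree* is a graph whose underlying undirected multigraph is a forest. Chains are polytrees, and polytrees are multitrees.

Let $\mathrm{up}(i)$ be the set of edges on directed paths ending at $i$, and let $U_i$ consist of the maintenance edges among them. Put $b(G)=\max_i|U_i|$, and let $m(G)$ be the total number of maintenance edges.

**Measuring loss.** An *$\varepsilon$-approximation* outputs a number in $[\mathrm{OPT}-\varepsilon,\mathrm{OPT}]$.

A *contract language* for $G$ and $H$ is a finite set $\mathcal C$, with a rule for each agent that maps its own model and a contract to a policy. Its *length* is $\log_2|\mathcal C|$. It has *loss* $\varepsilon$ if, for every instance, some contract induces a joint policy of value at least $\mathrm{OPT}-\varepsilon$. We place no computational limit on the rules or on the choice of contract.

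## 4 Commitment Value Structure

### 4.1 Properties of Milestone Commitments

A recipient can pretend that an early achievement came later. It cannot pretend that a lost precondition is still there. We therefore have it decide for itself when to stop relying on a maintenance feature.

**The cautious system.** Let $G$ be a multitree. In the *cautious system*, an agent does not observe its incoming maintenance features. For each one it holds a flag, initially on, which replaces the feature in its transitions and rewards. Before acting at any time $h\ge1$, it may permanently *release* flags, turning them off.

If a flag is then on while its feature is off, the agent *crashes* at time $h$. It earns nothing from time $h$ onward, its outgoing achievement features keep their time-$h$ values, and its outgoing maintenance features are off from time $h+1$.

Let $\mathrm{OPT}^\circ$ be the optimal joint value of this system. Without maintenance edges, $\mathrm{OPT}^\circ=\mathrm{OPT}$. The key property is that cautious agents tolerate errors in *cumulative* probabilities, with no dependence on $H$.

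**Lemma 1.** Let a cautious policy of agent $i$ face independent inputs with laws $Q_e$. Suppose other laws satisfy $Q'_e\ge Q_e-d_e$ pointwise, where $d_e\ge0$, and put $d=\sum_e d_e$. Then some cautious policy facing independent inputs with laws $Q'_e$ loses at most $d\Delta_i$ in expected reward and at most $d$ in every outgoing probability $Q_f(t)$.

All proofs are in the appendix.

**Milestones.** A *$k$-milestone commitment* on $e$ is a list $T_1,\dots,T_k$, ordered from best to worst with repetitions allowed. It promises
$$Q_e(T_j)\ge \frac{j}{k+1}\qquad(j=1,\dots,k).$$
The recipient models $\tau_e$ as a uniformly random entry of the list $(T_1,\dots,T_k,\text{worst})$. Call this law $\widehat Q_e$. The promise is equivalent to $Q_e\ge\widehat Q_e$.

A *profile* $c$ assigns a commitment to each edge. Let $v_i(c)$ be the best expected reward of a cautious policy that faces independent inputs $\widehat Q_e$ and keeps agent $i$'s outgoing promises, or $-\infty$ if there is none. Each agent can compute this alone. Put $v(c)=\sum_i v_i(c)$.

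**Theorem 1.** Let $G$ be a multitree and $k\ge1$.

1. Every profile with finite $v(c)$ yields a joint policy for the original instance that keeps all promises and has value at least $v(c)$.
2. $\displaystyle\max_c v(c)\ \ge\ \mathrm{OPT}^\circ-\frac1{k+1}\sum_i|\mathrm{up}(i)|\,\Delta_i\ \ge\ \mathrm{OPT}^\circ-\frac{|E|}{k+1}$.
3. A best profile and its joint policy can be found in time $|I|^{O(k)}$. At a further loss of at most $|E|/k$, the joint policy can be specified by a contract of $O(k\log(kH))$ bits.

### 4.2 Optimality of Milestone Commitments

Define
$$\theta(G)=\sup_I\,\big(\mathrm{OPT}(I)-\mathrm{OPT}^\circ(I)\big)$$
when $G$ is a multitree, and $\theta(G)=1$ otherwise. Although the cautious system is our own restriction, the next theorem shows that its worst-case cost is unavoidable.

**Theorem 2.** Let $G$ be any dependency graph and fix $0<\varepsilon<1$.

1. There are a polynomial-time $(\theta(G)+\varepsilon)$-approximation and a contract language with loss $\theta(G)+\varepsilon$ and length $O(\varepsilon^{-1}\log(H/\varepsilon))$. On multitrees, both are given by commitments with $O(1/\varepsilon)$ milestones.
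2. If $\varepsilon\le\theta(G)$, then $(\theta(G)-\varepsilon)$-approximation is NP-hard, and every contract language with loss $\theta(G)-\varepsilon$ has length $\Omega_\varepsilon(H)$.

### 4.3 The Value of the Threshold

Put $\beta_0=0$, and for $b\ge1$ put
$$\beta_b=\exp(-\lambda)\sum_{j=0}^{b-1}\frac{\lambda^j}{j!},\qquad\text{where }\lambda=(b!)^{1/b}.$$
Thus $\beta_1=1/\mathrm e$, $\beta_2\approx0.587$, and $\beta_3\approx0.726$.

**Theorem 3.** Every multitree satisfies $\beta_{b(G)}\le\theta(G)\le\beta_{m(G)}$. Every polytree satisfies $\theta(G)=\beta_{b(G)}$.

Since $0<\beta_b<1$ for $b\ge1$, Theorems 2 and 3 give a complete classification.

**Corollary 1.** Unless P = NP, a dependency graph admits an additive polynomial-time approximation scheme if and only if it is a multitree with only achievement edges.

We also obtain a guarantee for classical commitments. By Theorems 2 and 3, it is optimal in the maintenance case.

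**Proposition 1.** For two agents joined by one edge of either type, some single commitment $(T,p)$ guarantees joint value at least $\mathrm{OPT}-1/\mathrm e$.

## 5 Commitment Queries

In the protocol of Zhang, Durfee, and Singh (2021), the provider lists commitments together with its own values, and the recipient picks the best sum. For an achievement edge, Theorem 1 shows that listing all commitments with $O(1/\varepsilon)$ milestones gives an $\varepsilon$-optimal joint policy. This query needs no prior over the recipient, and its size does not depend on the number of states.

The next theorem shows that, in the worst case, further rounds and other kinds of message can improve only the constant in the exponent.

**Theorem 4.** Let $G$ be a multitree with at least one edge and only achievement edges. In parts 1 and 2, let $\varepsilon$ be sufficiently small, let $H\ge\varepsilon^{-2}$, and allow local models of any size.

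1. The shortest contract language with loss $\varepsilon$ has length $\Theta(\varepsilon^{-1}\log H)$.
2. Agents that know only their own models can compute an $\varepsilon$-approximation with one round of $H^{O(1/\varepsilon)}$ bits. Every protocol that succeeds with probability $2/3$ needs $H^{\Omega(1/\varepsilon)}$ bits, however many rounds it uses.
3. Under the Gap Exponential Time Hypothesis (Gap-ETH), no approximation scheme runs in time $f(\varepsilon)\,|I|^{o(1/\varepsilon)}$, for any function $f$.

## 6 Discussion

In this model, commitments give the best worst-case guarantee available to any efficient method on every graph where a nontrivial guarantee is possible. Fixed chains of achievement commitments can be made nearly optimal. Each maintenance edge upstream of an agent adds an unavoidable cost, and cycles or reconverging paths rule out every guarantee.

The guarantees are additive, and the exponent in the running time grows with the graph. For multitrees that are not polytrees, Theorem 2 identifies the threshold, but a closed form remains open when $b(G)<m(G)$.

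Assumption 1 is stronger than the assumption of Zhang, Durfee, and Singh (2021), which only compares a feature that is always on with one that is always off. Some strengthening is necessary: under their assumption alone, a single achievement edge already has threshold $1$ (see the end of Appendix A.4).

# Appendix

## A Proofs

### A.1 Preliminaries

**Independence.** An agent's *randomness* consists of its coins and its transition noise. Count each agent among its own ancestors. In a multitree, the providers of distinct edges into $i$ have disjoint ancestor sets, none containing $i$. A flip time depends only on the randomness of its provider's ancestors. Hence the inputs of $i$ are independent of each other and of $i$'s randomness, in both the original and the cautious system.

Moreover, $\mathrm{up}(i)$ is a tree directed toward $i$. It is the disjoint union of the sets $\{e\}\cup\mathrm{up}(j)$ over the edges $e=(j\to i)$.

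**Scores.** The *virtual run* of a cautious policy is its run with crashes ignored. It depends only on the agent's randomness and achievement inputs. Let $\sigma_e$ be its release time for $e$, or $H$ if it never releases, and let $\tilde\tau_f$ be its outgoing flip times. Given the virtual run, the probability of no crash at times $0,\dots,h$ is
$$S_h=\prod_{e\text{ maintenance, into }i}Q_e\big(\min(\sigma_e,h+1)\big).$$

The agent's *scores* are its expected reward and its outgoing probabilities $Q_f(t)$, for $t$ other than the worst time. Each score has the form
$$\mathbb E\sum_h g_hS_h. \tag{1}$$
Here $g_h$ is

- the reward at time $h$, for the expected reward;
- $\mathbf 1[\tilde\tau_f=h+1\le t]$, for an achievement edge $f$;
- $\mathbf 1[h=t-2,\ \tilde\tau_f\ge t]$, for a maintenance edge $f$.

In each case $g_h\ge0$ is determined by the virtual run through the transition at time $h$. Also $\sum_h g_h\le B$, where $B=\Delta_i$ for the reward and $B=1$ otherwise.

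### A.2 Proof of Lemma 1

For each incoming achievement edge, define a law by $Q''_e(t)=\max(Q_e(t)-d_e,0)$ for $t<H$. It arises from $Q_e$ by moving mass at most $d_e$ to $H$, so the two laws are within total variation distance $d_e$.

Since $Q''_e\le Q'_e$, there is a coupling of $\tau'\sim Q'_e$ and $\tau''\sim Q''_e$ with $\tau'\le\tau''$. On seeing the flip at $\tau'$, the new policy draws $\tau''$ from this coupling. It runs the old policy on the delayed features and copies its releases. By Assumption 1, it can reproduce the old policy's transitions with rewards at least as large.

Now consider (1). Changing the maintenance laws to $Q'_e$ lowers each $S_h$ by at most the sum of their $d_e$. Changing the achievement laws to $Q''_e$ moves the law of the virtual run by at most the sum of their $d_e$ in total variation. The integrand lies in $[0,B]$, so each score falls by at most $dB$. ∎

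### A.3 Proof of Theorem 1

Put $\delta=1/(k+1)$.

**Proof of part 1.** Treat the agents in topological order, and suppose that the promises into $i$ are kept.

For each incoming achievement edge, agent $i$ keeps a delayed copy of the feature. It considers in order the indices $j$ with $T_j<H$. At time $T_j$, if the feature is on and the copy is off, it turns the copy on with probability
$$\zeta_{e,j}=\frac{\delta}{Q_e(T_j)-(j-1)\delta}\le1,$$
where $Q_e$ is the true law. By induction on $j$, the denominator is the probability that the feature is on and the copy is off. So each $j$ is used with probability $\delta$, and the copy has law exactly $\widehat Q_e$.

The agent simulates the cautious policy attaining $v_i(c)$ on these copies and its flags. Until a crash would occur, the true features dominate the simulated ones, so Assumption 1 permits the simulation. Afterward the agent uses a fixed default action.

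Its rewards and outgoing flip times are at least as good as in the cautious run. The true maintenance laws dominate $\widehat Q_e$, so by (1) its scores are at least those of its local model. It therefore earns at least $v_i(c)$ and keeps its promises.

**Proof of part 2.** Let $Q^*_e$ and $V_i^*$ be the laws and expected rewards under an optimal cautious joint policy. We choose commitments in topological order so that each edge $e$ leaving an agent $j$ satisfies
$$\widehat Q_e\ge Q_e^*-(|\mathrm{up}(j)|+1)\delta.$$

Suppose this holds for the edges into $i$. Lemma 1 gives a policy against these laws with reward at least $V_i^*-|\mathrm{up}(i)|\delta\Delta_i$ and with outgoing laws $Q_f\ge Q_f^*-|\mathrm{up}(i)|\delta$.

On each outgoing edge $f$, let $T_r$ be the best time with $Q_f(T_r)\ge r\delta$, for $r=1,\dots,k$. The policy keeps this commitment. For every $t$ other than the worst time,
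$$\widehat Q_f(t)=\delta\min\big(k,\lfloor Q_f(t)/\delta\rfloor\big)\ge Q_f(t)-\delta .$$
This continues the induction. Summing the reward bounds proves part 2.

**Proof of part 3.** The local problem is an MDP whose state holds the local state, the achievement inputs, the flags, and a crash indicator. Its transitions use the hazard rates of the independent laws $\widehat Q_e$. The promises are linear in its occupancy measure. Hence $v_i(c)$, and an optimal randomized Markov policy, come from a linear program of polynomial size (Altman 1999).

There are at most $H^{k|E|}$ profiles. The policies in part 1 have polynomially many memory states, so the true laws and the numbers $\zeta_{e,j}$ can be computed by forward recursion in topological order.

The contract lists the profile and each $\zeta_{e,j}$ rounded down to a multiple of $1/k^2$. Each agent recovers its policy by solving its own linear program with a fixed tie-breaking rule. Rounding changes the joint run with probability at most $|E|k/k^2$, and the total reward lies in $[0,1]$. ∎

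### A.4 Proof of Theorem 2

For multitrees, part 1 follows from Theorem 1 with $k=1+\lceil2|E|/\varepsilon\rceil$. For other graphs it is trivial. We prove part 2.

**Matching games.** A *matching game* has $n$ sites and $s$ labels. Nature draws an observation $o$ and a site $w$ from a given joint law. The *sender* sees $o$ and picks a labeling $\varphi$ from a given nonempty list $F_o\subseteq[s]^n$. The *receiver* sees nothing and picks any labeling $y\in[s]^n$. They win if $\varphi(w)=y(w)$. The *value* of the game is the largest winning probability.

For every $\eta>0$ there is an $s$ for which it is NP-hard to distinguish value $1$ from value at most $\eta$. This is the hardness of Label Cover (Arora et al. 1998; Raz 1998): $(o,w)$ is a random edge, and each label of $o$ projects to a labeling of its neighbors.

An agent can *play the sender* in two steps. The first transition draws $o$ and the next action picks $\varphi$. The second transition draws $w$ given $o$ and stores $(w,\alpha)$, where $\alpha=\varphi(w)$.

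The *dictation game* $D_\varphi$ has one observation, the list $\{\varphi\}$, and a uniform site. Its value is $1$.

**Lemma 2.** Fix a distribution of $y$, and let $\eta s\ge1$. The fraction of $\varphi\in[s]^n$ for which it wins $D_\varphi$ with probability above $2\eta$ is at most $2^n(\eta s)^{-\eta n}$.

*Proof.* Call $w$ good if $\Pr_y[y(w)=\varphi(w)]\ge\eta$. For uniform $\varphi$, the sites are good independently, each with probability at most $1/(\eta s)$. A winning probability above $2\eta$ requires more than $\eta n$ good sites. Take a union bound over sets of sites. ∎

**Lemma 3.** Let $v_0<v_1$ and $C$ be constants. Suppose a polynomial-time construction turns a fixed number of matching games with common $n,s$ into an instance on $G$ with horizon $O(ns)$. Each game has a sending agent and, apart from $n$ and $s$, affects only that agent's model. Suppose also that:

- (i) If all the games have value $1$, then $\mathrm{OPT}\ge v_1$.
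- (ii) Every joint policy has value at most $v_0$ plus a sum of $C$ terms. Each term is the winning probability of two independent randomized strategies in a designated game. The receiver's strategy is determined by the models and policies of agents other than that game's sender.

Then for every $\varepsilon'<v_1-v_0$, $\varepsilon'$-approximation is NP-hard, and contract languages with loss $\varepsilon'$ have length $\Omega(H)$.

*Proof.* Choose $\eta>0$ with $2\eta C<v_1-v_0-\varepsilon'$. Using the same Label Cover game everywhere separates $\mathrm{OPT}\ge v_1$ from $\mathrm{OPT}\le v_0+\eta C$. This proves NP-hardness.

For contracts, take $s=\lceil4^{1/\eta}/\eta\rceil$ and $n=\Theta(H)$, padding the horizon with idle steps. Use independent, uniformly random dictation games. Fix a contract and one term, and condition on the games other than that term's game. The receiver's strategy is then fixed, so by Lemma 2 the term exceeds $2\eta$ with probability at most $2^{-n}$.

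Each contract therefore attains $v_1-\varepsilon'$ with probability at most $C2^{-n}$. Every instance needs such a contract, so $|\mathcal C|\ge2^n/C$. ∎

#### Multitrees

Fix an instance $I$, with horizon $H_0$, such that $\mathrm{OPT}(I)-\mathrm{OPT}^\circ(I)>\theta(G)-\varepsilon$. We apply Lemma 3 with $v_1=\mathrm{OPT}(I)$, $v_0=\mathrm{OPT}^\circ(I)$, and one game per maintenance edge. The new instance is a slow version of $I$ in which surviving the loss of a precondition requires winning a game.

**Construction.** In the first two steps, the provider of each maintenance edge $e$ plays the sender and stores $(w_e,\alpha_e)$. Phases $h=0,\dots,H_0-1$ follow. A phase consists of one block per site and then a *closing step*. Block $w$ consists of a *choice step* followed by slots $(w,1),\dots,(w,s)$.

Each agent stores a state of $I$, which changes only at closing steps, together with its outgoing flip times in $I$. Let $\tau_e$ denote these flip times. An achievement feature is on throughout the phases $h\ge\tau_e$. A maintenance feature turns off at slot $(w_e,\alpha_e)$ of phase $\tau_e$, and never turns off if $\tau_e=H_0$.

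The recipient of a maintenance edge holds a flag. While the flag is on, it picks a label at each choice step. It may release the flag only in a phase $h\ge1$, and only at the slot of the label it picked for the current block.

The recipient crashes if, after the releases of some step, a flag is on and its feature is off. It may also crash voluntarily, by *quitting*. A crash erases its flags and labels.

At a closing step, an uncrashed agent takes an action of $I$, with its flags in place of the maintenance features. A crashed agent earns nothing and moves to a sink state, with the same effect on its outgoing flip times as in the cautious system.

The reward bounds are those of $I$. Assumption 1 holds because quitting reproduces any crash, and the only other dependence on features is inherited from $I$.

**Condition (i).** The agents use perfect game strategies and release each flag exactly when its feature turns off. This is permitted because the labels match. At closing steps the flags then equal the features of $I$, so the agents can follow an optimal joint policy of $I$.

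**Condition (ii).** Fix a joint policy. Let $Q_e$ be the resulting law of $\tau_e$. For a maintenance edge, let $\rho_e$ be the step at which the feature turns off, possibly $\infty$.

Consider a maintenance edge $e$ into $i$. Rerun $i$ with the same randomness and the same other inputs, but with $u_e$ held on. Let $y_{e,h}$ be the labeling it picks for $e$ in phase $h$, with missing labels set to $1$. By A.1, $y_{e,h}$ does not depend on the randomness, model, or policy of the provider of $e$. So
$$\xi_e=\sum_h\Pr[y_{e,h}(w_e)=\alpha_e]$$
is a sum of $H_0$ terms of the kind allowed in (ii).

Say that $i$ is *surprised* if a feature turns off at a step that $i$ begins uncrashed and with that flag on. Before that step, the run agrees with the corresponding rerun. Surviving the surprise therefore requires $y_{e,h}(w_e)=\alpha_e$. Hence the probability that $i$ ever survives a surprise is at most $\Xi_i$, the sum of $\xi_e$ over the maintenance edges into $i$.

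We now define a cautious policy for $i$ in $I$. It simulates $i$'s policy, using the observed achievement features and *fictitious* maintenance features. A fictitious feature stays on until its flag is released, say at step $t$. It then turns off at a step drawn privately from the law of $\rho_e$ given $\rho_e>t$, or arbitrarily if that event is null.

At time $h$, the cautious policy makes the releases of simulated phase $h$ and copies the closing action. After a simulated quit it acts arbitrarily. Let it face independent inputs with laws $Q_e$.

Take any history of $i$ through the closing transition of phase $h$ that contains no surprise and no quit. Let $t_e$ be the step at which $e$ is released in this history, or the closing step if it is not released. By independence of the inputs, the true probability of the history equals its probability in the simulation multiplied by
$$\prod_e\Pr[\rho_e>t_e]\ \le\ \prod_eQ_e\big(\min(\sigma_e,h+1)\big)=S_h .$$
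The inequality holds because a feature that is still on at a step of phase $\sigma$ has $\tau_e\ge\sigma$, and one that is still on at the end of phase $h$ has $\tau_e\ge h+1$.

Each true score of $i$ equals $\mathbb E\sum_h g_h\mathbf 1[\text{no crash through phase }h]$. Histories without a surprise contribute at most the cautious score (1). The remaining histories contribute at most $B\,\Xi_i$. So the cautious policy is within $B\,\Xi_i$ of every true score, or exceeds it.

Finally, apply Lemma 1 to these policies in topological order, replacing each input law $Q_e$ by the law produced by the cautious agents upstream. By induction and the disjoint decomposition of $\mathrm{up}(i)$, each score of $i$ is at most $B\sum_{e\in U_i}\xi_e$ below its true value. Since $\sum_i\Delta_i\le1$, the true joint value is at most $\mathrm{OPT}^\circ(I)+\sum_e\xi_e$. This is (ii).

#### Other graphs

**Wires.** An edge of either type can carry a number $z\in\{0,\dots,M\}$. Give it an interval of time, its *epoch*, containing slots $1,\dots,M$. The slots occur in increasing order on a maintenance edge and in decreasing order on an achievement edge. Other steps may lie between them.

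The provider *writes* $z$ by making the feature on at exactly the slots $1,\dots,z$. An achievement feature turns on at slot $z$, or never if $z=0$. A maintenance feature turns off just after slot $z$, or at the start of the epoch if $z=0$.

The recipient has a register, initially $0$. At slot $z'$ it may wait or *record* $z'$. Recording has no effect when the feature is off. Thus it can finish with $z$, and never with more. This satisfies Assumption 1. Epochs are disjoint and separated by idle steps, and edges not used as wires never flip.

**Construction.** A graph that is not a multitree contains a simple directed cycle, or is acyclic and contains two distinct paths with the same endpoints. In the second case, a pair of minimum total length is internally disjoint.

Let $M=ns$, and identify $(w,\alpha)$ with $z=(w-1)s+\alpha$. One agent plays the sender and obtains $z$. Intermediate agents write whatever they recorded. Epochs follow the order of the cycle, or the first path and then the second.

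On one *restricted* wire, an agent called the receiver must pick a label at an extra step just before each block of $s$ slots. Within that block it may record only the slot with that label.

- *Cycle.* The sender lies on the cycle and writes $z$ on the restricted wire. The receiver is the next agent and writes what it recorded. The sender earns $1$ if it records $z$ on the last edge.
- *Two paths.* The sender is the common start and the receiver is the common end. The sender writes $z$ on the first path and $M+1-z$ on the second. The last edge of the first path is restricted. The receiver earns $1$ if its two records sum to $M+1$.

There are no other rewards. Perfect game strategies earn $1$, which gives (i) with $v_1=1$.

Numbers cannot increase along wires. So a reward requires that exactly $z$ be both written and recorded on the restricted wire. In that event, all of the receiver's inputs still have their initial values when it picks the label for block $w$.

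Let $y$ be the labeling that the receiver's coins produce when no input ever flips. A reward then implies $y(w)=\alpha$, which gives (ii) with $v_0=0$ and $C=1$. Lemma 3 completes the proof. ∎

**Remark on Assumption 1.** Without it, one achievement edge suffices for Lemma 3 with $v_0=0$ and $v_1=1$. Use one restricted wire, and pay the receiver only if the feature *first* turns on at its chosen slot. This receiver earns nothing when the feature is always off, so it satisfies the weaker assumption mentioned in Section 6.

### A.5 Proof of Theorem 3

Without maintenance edges all the quantities are zero, so assume there is one. For $b\ge1$, put $\lambda=(b!)^{1/b}$, and let $\Gamma_b$ be a sum of $b$ independent rate-one exponential variables. Then $\Pr[\Gamma_b>\lambda]=\beta_b$.

**Proof of the upper bounds.** Take $b=b(G)$ for a polytree and $b=m(G)$ for the general bound. Fix an optimal joint policy, with expected rewards $V_i$. Let $x$ assign a number $x_e\ge0$ to each maintenance edge, and write $|x|$ for the sum of the coordinates of a vector.

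Define the *clamped run* in topological order. Every agent follows its optimal policy, and achievement features are passed on as usual. On a maintenance edge, let $\tau^x_e$ be the flip time produced by the provider. The recipient instead sees a flip at the deterministic time
$$T_e(x)=\max\{t:\Pr[\tau_e^x\ge t]\ge\exp(-x_e)\}.$$
Let $W_i\in[0,\Delta_i]$ be the expected reward of $i$ in this run. It depends only on the restriction $x_{U_i}$.

We first show that
$$V_i=\int_{\mathbb R_+^{U_i}}W_i(x)\exp(-|x|)\,dx. \tag{2}$$
Let the $x_e$ be independent rate-one exponentials. Then $\exp(-x_e)$ is uniform, so given the upstream coordinates, $T_e(x)$ has the law of $\tau^x_e$. Distinct inputs of an agent depend on disjoint sets of coordinates and of agents, so they remain independent after averaging over $x$. By induction in topological order, each agent's averaged run has its original law. This proves (2).

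Next, for every fixed $x$,
$$\mathrm{OPT}^\circ\ge\sum_i\exp(-|x_{U_i}|)\,W_i(x_{U_i}). \tag{3}$$
Let each cautious agent release $e$ at $T_e(x)$ and follow its optimal policy on the flags. Use the same randomness as in the clamped run. If $\tau_e^x\ge T_e(x)$ for all $e\in U_i$, then no ancestor of $i$ crashes, and the two runs of $i$ agree.

Cut the tree $\mathrm{up}(i)$ at its maintenance edges. In the clamped run the pieces evolve independently. One piece contains $i$, and each other piece produces exactly one $\tau_e^x$ with $e\in U_i$. So the events $\tau_e^x\ge T_e(x)$ are independent of each other and of the clamped run of $i$. Each has probability at least $\exp(-x_e)$. Rewards are nonnegative, so (3) follows.

We now choose $x$ at random. The simplex $\{x\in\mathbb R_+^b:|x|\le\lambda\}$ has volume $\lambda^b/b!=1$. Let $\psi_r$ be the density of any $r$ coordinates of a uniform point in it. We claim that $x$ can be drawn so that every $x_{U_i}$ has density $\psi_{|U_i|}$.

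If $b=m(G)$, draw the whole vector from the simplex. For a polytree we glue marginals along the tree, as in Vorob'ev (1962). Root each undirected component and visit parents before children. For each $e$, the agents $i$ with $e\in U_i$ form a connected subtree. So when we reach a child $i$ of $j$, the coordinates of $U_i$ already drawn are exactly those in $U_i\cap U_j$. They have density $\psi_{|U_i\cap U_j|}$, and we draw the others from the conditional law under $\psi_{|U_i|}$. This proves the claim.

For $x\in\mathbb R_+^r$,
$$\psi_r(x)=\mathrm{vol}\{x'\in\mathbb R_+^{b-r}:|x|+|x'|\le\lambda\}\ \ge\ \Pr[|x|+\Gamma_{b-r}\le\lambda],$$
because the exponential density is at most one. Here $\Gamma_0=0$. With $r=|U_i|$, equation (2) shows that the $i$th term of (3) has expectation at least
$$V_i-\Delta_i\int\Pr[|x|+\Gamma_{b-r}>\lambda]\exp(-|x|)\,dx=V_i-\Delta_i\beta_b .$$
Summing over $i$ gives $\mathrm{OPT}^\circ\ge\mathrm{OPT}-\beta_b$.

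**Proof of the lower bound.** Take $b=b(G)$, and choose a *root* agent with $b$ maintenance edges upstream. For an integer $L\ge2$, put $q=1-1/L$ and $K=\lfloor\lambda L\rfloor$.

Make every edge upstream of the root a wire with $M=K+1$, ordering the epochs so that each agent reads before it writes. The number $0$ means *void*, and $\ell+1$ means *level* $\ell$. An agent is void if any of its records is void. Otherwise its level is the sum of its recorded levels, capped at $K$. Agents with no inputs have level $0$.

A void agent writes $0$. An agent at level $\ell$ writes level $\ell$ on an achievement edge. On a maintenance edge it writes level $\min(K,\ell+J)$, where $J$ is drawn after reading and $\Pr[J\ge r]=q^r$ for integers $r\ge0$. The only reward goes to the root, which earns $q^{K-\ell}$ at level $\ell$ and nothing if void.

If every agent records what was written, the root has level $\min(K,J_1+\dots+J_b)$. As $L\to\infty$, $(J_1+\dots+J_b)/L$ converges in law to $\Gamma_b$. The value of this joint policy therefore tends to
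$$\mathbb E\min\big(1,\exp(\Gamma_b-\lambda)\big)=\beta_b+\exp(-\lambda)\frac{\lambda^b}{b!}=\beta_b+\exp(-\lambda).$$

Now fix a cautious joint policy. Put $X_i=q^{-\ell}$ if $i$ finishes reading uncrashed and at level $\ell$, and $X_i=0$ otherwise. We show by induction that $\mathbb EX_i\le1$. Agents with no inputs have $X_i=1$.

For each edge $e=(j\to i)$, let $\ell_e$ be the level recorded in the virtual run of $i$. If any record is void, then $X_i=0$. Otherwise:

- On an achievement edge, $q^{-\ell_e}\le X_j$.
- On a maintenance edge, $X_i>0$ requires the feature to be on at the slot of level $\ell_e$. For a fixed level $\ell$, this has probability at most $q^{\ell}\,\mathbb EX_j$, since $\Pr[J\ge\ell-\ell']\le q^{\ell-\ell'}$ for every level $\ell'$.

Condition on the randomness of $i$ and of the ancestors of its achievement providers. This fixes the virtual run and leaves the maintenance inputs independent. Since $X_i\le\prod_eq^{-\ell_e}$, the conditional expectation of $X_i$ is at most
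$$\prod_{\text{achievement providers }j}X_j\prod_{\text{maintenance providers }j}\mathbb EX_j .$$
By independence, $\mathbb EX_i\le\prod_j\mathbb EX_j\le1$.

The root earns at most $q^KX_{\rm root}$, so $\mathrm{OPT}^\circ\le q^K$, which tends to $\exp(-\lambda)$. Hence $\theta(G)\ge\beta_b$. ∎

### A.6 Proof of Proposition 1

Let $W_t\le1$ be the recipient's optimal value when the flip time is known to be $t$. Given the promise $Q(T)\ge p$, Assumption 1 lets it secure $pW_T$ by acting as if the flip occurs at $T$.

Let the provider keep its part of an optimal joint policy, with flip time $\tau$ and law $Q$. Choose $T$ to maximize $Q(T)W_T$, call the maximum $\mu$, and promise $p=Q(T)$.

We have $W_\tau\le\min(1,\mu/Q(\tau))$ and $\Pr[Q(\tau)\le z]\le z$ for all $z$. So the recipient's reward under the optimal joint policy is at most
$$\mathbb EW_\tau\le\int_0^1\min(1,\mu/z)\,dz=\mu+\mu\ln(1/\mu)\le\mu+1/\mathrm e. \qquad ∎$$

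### A.7 Proof of Theorem 4

**Upper bounds.** Take $k=\lceil2|E|/\varepsilon\rceil$. Theorem 1 gives the contract length, since $\log k=O(\log H)$. For communication, each agent announces its table of values $v_i(c)$, rounded down finely enough that the errors sum to at most $\varepsilon/2$. The largest sum is an $\varepsilon$-approximation, and the tables have $H^{O(1/\varepsilon)}$ bits.

**A deadline instance.** The lower bounds use one edge and leave the other agents idle. Given a matching game, arrange $2n$ consecutive blocks of $s$ slots, starting at time $3$. This fits whenever $H\ge2ns+3$. A pair $(w,\alpha)$ is *encoded* by a fair coin, either as slot $\alpha$ of block $2w-1$ or as slot $s+1-\alpha$ of block $2w$.

The provider plays the sender and flips the feature at an encoding of its pair. The recipient is given a uniform site $w'$ and picks a label $y(w')$. It then receives an encoding of that pair as its deadline, and earns $1$ if the feature is on at the deadline. All choices precede the first slot, and Assumption 1 holds.

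The recipient's block is uniform and independent of the provider's. When the blocks differ, the payoff depends only on their order. When they coincide, which has probability $1/(2n)$, averaging over the coin gives payoff
$$\tfrac12\big(\mathbf 1[\alpha\le y(w)]+\mathbf 1[\alpha\ge y(w)]\big)=\tfrac12\big(1+\mathbf 1[\alpha=y(w)]\big).$$
So every joint policy has value
$$C_0+\frac{\Pr[\text{win}]}{4n}, \tag{4}$$
where $C_0$ is efficiently computable from the law of $w$.

For parts 1 and 2, take $n=\lfloor1/(9\varepsilon)\rfloor$ and $s=\lfloor(H-3)/(2n)\rfloor$. Then $\varepsilon<1/(8n)$, and $s\ge4\sqrt H$ when $\varepsilon$ is small and $H\ge\varepsilon^{-2}$.

**Proof of part 1.** In the dictation games the recipient's model does not depend on $\varphi$, so a contract fixes the distribution of $y$. By (4), loss $\varepsilon$ requires a winning probability above $1/2$. Lemma 2 with $\eta=1/4$ gives
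$$|\mathcal C|\ge2^{-n}(s/4)^{n/4}\ge(H^{1/8}/2)^n=H^{\Omega(1/\varepsilon)}.$$

**Proof of part 2.** A word in $[s]^n$ agrees in more than $n/2$ sites with at most $2^ns^{n/2}$ words. Greedy selection therefore gives a code $\mathcal K$ of at least $s^{n/2}/2^n\ge H^{n/4}$ words, any two of which agree in at most $n/2$ sites.

Give the sender a nonempty list $X\subseteq\mathcal K$, with one observation and a uniform site. Change the recipient so that it must pick $y$ from a nonempty list $Y\subseteq\mathcal K$ before $w'$ is drawn. Equation (4) still holds.

Now $\mathrm{OPT}=C_0+1/(4n)$ if $X$ and $Y$ intersect, and $\mathrm{OPT}\le C_0+1/(8n)$ otherwise. So an $\varepsilon$-approximation decides set disjointness on $\mathcal K$. Doing this with success probability $2/3$ takes $\Omega(|\mathcal K|)$ bits, for any number of rounds (Kalyanasundaram and Schnitger 1992).

**Proof of part 3.** Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) asserts that there are $\gamma,\kappa>0$ with the following property. No $O(2^{\kappa\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas on $\nu$ variables from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

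Split the variables into $n$ nearly equal groups, which serve as sites. Labels encode assignments to a group, so $s=2^{\lceil\nu/n\rceil}$. The observation is a uniform clause, and $w$ is the group of a uniform variable of that clause. The sender picks labels for the at most three groups meeting the clause, subject to satisfying it. Its other labels are fixed.

A satisfiable formula gives value $1$. If $y$ violates the observed clause, the players lose with probability at least $1/3$. So in the other case the value is at most $1-\gamma/3$.

By (4), an $\varepsilon$-approximation with $\varepsilon=\gamma/(13n)$ separates the two cases. The instance has size $(\nu ns)^{O(1)}$, with an absolute constant in the exponent. For a large enough constant $n$, a running time of $f(\varepsilon)|I|^{o(1/\varepsilon)}$ is therefore $O(2^{\kappa\nu})$, contradicting Gap-ETH. ∎
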